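# Due-Date vs First-Come-First-Served Scheduling under Lead-Time Quotations in Make-To-Order Systems with Delay-Averse Customers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an M/M/1 Make-To-Order system with a fixed entrance fee. Customers have CARA utility, observe only the queue length, and do not renege. Under First-Come-First-Served (FCFS), the optimal lead-time quotes are known to decrease in the queue length, so a later order can be due before an earlier one. We ask in which order the provider should serve them.

We optimize over all non-idling disciplines, with preemption allowed, and all nonnegative compensation schemes. For every admission rule with a bounded queue, it is optimal to quote lead-times, compensate lateness in full, and serve by earliest due date. Under threshold admission, either no compensation is needed, or the optimal quotes are unique, finite and strictly decreasing, and leave no surplus to any customer. For thresholds of at least two, FCFS is strictly suboptimal whenever it requires compensation. Relative to the best FCFS quotation policy with full compensation, single or dynamic, profit can rise by at most about 53.6%, and we determine this bound exactly. In contrast, a social optimizer who controls admission needs only FCFS and a single quote.

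## 1 Introduction

A Make-To-Order firm whose customers dislike uncertain delays can attract them without lowering its price, by quoting a lead-time and paying for lateness. Benioudakis, Burnetas and Ioannou (2021), hereafter BBI, analyze such policies in an observable FCFS queue. They show that the profit-maximizing quote decreases in the queue length, because a customer who sees a long queue needs more insurance.

This creates a conflict within the optimal policy. A customer who arrives at a long queue may be due before customers who are already waiting, and FCFS serves her after them. Once the orders are placed, the provider would rather serve by earliest due date (EDD). However, customers who expect to be overtaken face longer and riskier delays, and may refuse to join. It is therefore unclear whether the provider should abandon FCFS, what should replace it, and whether quotations remain the right form of compensation.

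We answer these questions for a fixed fee, a non-idling server that may preempt, and customers who see only the queue length and do not renege. The main contributions are the following.

1. For every admission rule with a bounded queue, quotations with full compensation and EDD are optimal among all disciplines and nonnegative compensation schemes (Theorem 1).
2. Under threshold admission, either nobody is compensated, or every customer receives a finite quote and zero expected utility (Theorem 2). Under FCFS, customers who find a short queue can keep a surplus while the others are compensated. This mixed pattern disappears once the discipline is optimized.
3. No policy earns more than $K=1.5364\ldots$ times the profit of the best single quote under FCFS with full compensation. The constant cannot be lowered, even against dynamic quotes (Theorem 3).
4. For a social optimizer who controls admission, FCFS with one quote is optimal (Theorem 4).

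The first result rests on a property of CARA utility. The Lagrange multiplier of a customer's joining constraint acts as a shift in time, and this shift is her quote. After the shift all customers have the same convex cost of lateness, which EDD minimizes on every sample path.

Section 2 reviews the literature and Section 3 defines the model. Sections 4 and 5 treat the provider and the social optimizer. Section 6 examines risk aversion, Section 7 gives a numerical example, and Section 8 concludes. Proofs are in the appendices.

## 2 Literature Review

The observable model is due to Naor (1969). For risk-neutral customers, Chen and Frank (2001) show that state-dependent prices extract the entire surplus. A single price suffices under the preemptive last-come-first-served regime of Hassin (1985), in which customers renege (see Hassin and Haviv, 2003), or under the coarse delay announcements of Hassin and Koshman (2017). The latter also bound the loss from a static price with FCFS. Bergquist and Elmachtoub (2026) give guarantees for static prices in a queue with random valuations.

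Regarding the discipline, Che and Tercieux (2023) show that FCFS is optimal when the designer also controls information. Leshno (2022) designs waiting lists in which the expected wait does not depend on the length seen on entry. His equalization idea is the risk-neutral precursor of Theorem 2. In both papers agents care only about mean delay. With risk aversion, overtaking has a cost of its own and must be chosen jointly with the insurance.

Afèche, Baron and Kerner (2013) show that full insurance is optimal for distinguishable risk-averse types when the tariff is unrestricted. Benioudakis et al. (2019) study quotations in the unobservable FCFS queue. The closest work to ours is BBI, where both FCFS and the form of the compensation are assumed.

Duenyas and Hopp (1995) give conditions under which EDD is optimal in a joint quotation and sequencing problem. There the penalty is exogenous and acceptance depends on the quote alone, so the schedule does not affect demand. Ata and Olsen (2009) obtain near-optimal quotation and sequencing rules under nonlinear delay costs. We are not aware of an exact solution when risk-averse customers anticipate the schedule.

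Two of our tools are classical. Lemma 1 is the CARA case of the optimality of deductibles (Arrow, 1963). Lemma 2 is the interchange argument for EDD and for FCFS (Jackson, 1955; Vasicek, 1977).

## 3 Model Description

Customers arrive according to a Poisson process with rate $\lambda$, service times are exponential with rate $\mu$, and $\rho=\lambda/\mu$. The service is worth $R$, waiting costs $c>0$ per unit time, and the fee $p\in(0,R)$ is fixed. A customer with sojourn time $X$ and compensation $I$ has utility
$$\frac{1-e^{-r(R-p-cX+I)}}{r},\qquad r>0.$$
Balking yields zero.

A *policy* consists of an admission rule, a discipline, and a scheme of compensations $I\ge0$ paid at departure. Each may depend on the history of the current busy period and on independent randomization. The queue length $Q(t)$ is bounded, the server does not idle, preemption is allowed, and admitted customers stay until served.

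We generate the system by two independent Poisson clocks, one for arrivals and one for service. When the service clock rings, the order in service, if any, departs. An admission rule is a function of the past of the clocks and the randomization. It therefore determines $Q$, and the discipline only decides who leaves at each departure epoch.

An admitted customer who finds $n$ others is of *class* $n$. Let $\theta$ be the throughput, $w_n$ the fraction of admitted customers of class $n$, and $E_n$ the steady-state expectation for that class. Thus $E_nf$ is the expected sum of $f$ over the class-$n$ customers of a busy period, divided by their expected number. The classes that occur are $0,\dots,N-1$, where $N$ is the maximum queue length.

A customer knows the policy and observes $n$, but not the due dates of others. A policy is *feasible* if every class is willing to join:
$$E_n\,e^{r(cX-I)}\le M:=e^{r(R-p)},\qquad n=0,\dots,N-1.\tag{1}$$
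Class $n$ is *indifferent* if equality holds. The provider's profit rate is $\theta\,(p-\sum_nw_nE_nI)$, and $P^E$ denotes its supremum over all feasible policies.

*Threshold $N$* is the rule that admits a customer if and only if $n<N$. Its throughput
$$\theta_N=\frac{\lambda A_N}{1+\rho A_N},\qquad A_N=\sum_{n<N}\rho^n,$$
is increasing in $N$. We write $H^E(N)$ for the optimal profit under this rule.

The policies of BBI use FCFS and $I=l(X-d_n)^+$ with $l\le c$, and their threshold is induced by balking. Let $P^*$ and $P_c^*$ be their optimal profits for $l=c$ and finite thresholds, under dynamic and single quotes respectively. Then $0\le P_c^*\le P^*\le P^E$.

Under FCFS, class $n$ has sojourn time $X_n\sim Gamma(n+1,\mu)$. Without compensation it joins if and only if $n<\underline n$, where
$$\underline n=\left\lfloor \frac{r(R-p)}{\ln\big(\mu/(\mu-rc)\big)}\right\rfloor\ \text{ if } rc<\mu,\qquad \underline n=0\ \text{ otherwise}.$$
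With $l=c$, the longest quote it accepts is
$$\tilde d_n=\sup\{d:Ee^{rc\min(X_n,d)}\le M\}>\frac{R-p}{c}.$$

Finally, an *EDD policy* with quotes $d\in[0,\infty]^N$ gives a class-$n$ customer who arrives at time $t$ the due date $t+d_n$. It always serves an order with the earliest due date and pays $I=c(X-d_n)^+$. Orders with infinite quotes may be ranked among themselves by any rule. For finite $d$, ties have probability zero, and the left side of (1) is
$$M_n(d)=E_n\,e^{rc\min(X,d_n)}.$$
This depends on the entire vector $d$ through the schedule.

## 4 Profit Maximization: Optimal Quotation and Scheduling

### 4.1 General admission rules

Let
$$\varphi(y)=cy^++\tfrac1r e^{rc\min(y,0)}.$$
Since $\varphi'(y)=c\min(1,e^{rcy})$, this function is increasing and convex, and $\varphi(-\infty)=0$.

**Lemma 1.** *For all real $y$ and $I\ge0$, we have $I+\frac1re^{r(cy-I)}\ge\varphi(y)$, with equality if and only if $I=cy^+$.*

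**Lemma 2.** *Fix the arrival and departure epochs of a busy period, and due dates $D_i\in(-\infty,\infty]$. Let $\psi$ be nondecreasing and convex with $\psi(-\infty)=0$. Among all assignments of departure epochs $T_i$ to customers who are present, EDD minimizes $\sum_i\psi(T_i-D_i)$.*

Together the lemmas give a lower bound on the compensation that any policy must pay.

**Proposition 1.** *Fix an admission rule and $d\in[0,\infty]^N$, and let $E_n^d$ refer to an EDD policy with quotes $d$.*

*(i) Every feasible policy with this admission rule satisfies*
$$\sum_nw_nE_nI\ \ge\sum_{n:\,d_n<\infty}w_n\Big(E_n^d\,\varphi(X-d_n)-\tfrac Mr e^{-rcd_n}\Big).\tag{2}$$

*(ii) If the EDD policy is feasible and every class with a finite quote is indifferent, then it is optimal for this admission rule.*

A fixed point argument shows that such quotes always exist, which gives our first theorem.

**Theorem 1.** *For every admission rule, some EDD policy maximizes the provider's profit among all feasible disciplines and compensation schemes.*

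In particular, full compensation is optimal, and it suffices to base payments on the class and the sojourn time. By Lemma 2 with $\psi(y)=cy^+$, EDD also minimizes the compensation owed on every sample path. Hence the provider has no incentive to deviate from the announced discipline.

### 4.2 Threshold admission

Under EDD it is not obvious that a longer queue is worse for an arriving customer. The orders she finds have different due dates, and a fuller system blocks more of the arrivals who could overtake her. The next lemma provides the comparison we need.

**Lemma 3.** *Under threshold $N$, let $\infty>d_0\ge\dots\ge d_{N-1}\ge0$. If $d_n=d_{n+1}>0$, then $M_n(d)<M_{n+1}(d)$.*

**Theorem 2.** *For every threshold $N\ge1$, exactly one of the following holds.*

*(a) Some discipline is feasible without compensation, and $H^E(N)=\theta_Np$.*

*(b) The equations $M_n(d)=M$, $n=0,\dots,N-1$, have a unique finite solution $d^E$. It satisfies*
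$$d_0^E>d_1^E>\dots>d_{N-1}^E>\frac{R-p}{c},$$
*and its EDD policy is optimal. Every optimal policy for threshold $N$ pays $I=c(X-d^E_n)^+$ almost surely.*

BBI observe that the provider generally needs pricing flexibility to collect the entire customer benefit. Theorem 2 shows that the discipline can replace this flexibility. Whenever the optimal policy pays any compensation, all customers obtain zero expected utility at the fixed fee.

**Proposition 2.** *For a threshold $N\ge2$, some FCFS policy attains $H^E(N)$ if and only if $N\le\underline n$.*

Thus an optimal policy of BBI can be strictly improved whenever its threshold exceeds $\max(1,\underline n)$. In their base case with $l=c$, the optimal threshold is $10$ and $\underline n=6$.

### 4.3 The loss from FCFS

Let $\rho_*=0.6572\ldots$ be the positive root of $\rho^2+2\rho^3=1$, and let
$$K=1+\frac{1+\rho_*}{2+\rho_*+\rho_*^2}=1.5364\ldots$$

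**Theorem 3.** *For all parameter values,*
$$P_c^*\le P^*\le P^E\le KP_c^*.$$
*For every $K'<K$ there are parameter values with $P^E>K'P^*$.*

The upper bound covers randomized and history-dependent admission rules. It is approached when the fee and the risk aversion are small, and FCFS can profitably admit customers only to an empty system, whereas reordering supports threshold $4$.

## 5 Social Benefit: Optimal Quotation and Scheduling

As in BBI, the social benefit is the provider's profit plus the customers' expected utility per unit time. Here the social optimizer may refuse customers directly.

**Theorem 4.** *For every admission rule, FCFS with the single quote $(R-p)/c$ and full compensation is feasible. It maximizes the social benefit among all disciplines and compensation schemes.*

The two objectives therefore lead to different systems. Given control of admission, state-dependent quotes and overtaking add nothing to the social optimum. The provider uses them to extract surplus.

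## 6 Effects of Risk Aversion

Let $W_N=\sum_nw_n(n+1)/\mu$ be the mean sojourn time under threshold $N$, which is the same for all disciplines. Let $H_c(N)$ be the profit under threshold $N$ of FCFS with $l=c$ and the single quote $\tilde d_{N-1}$.

**Proposition 3.** *Fix a threshold $N$.*

*(i) $H^E(N)$ is nonincreasing in $r$.*

*(ii) $\lim_{r\to0}H^E(N)=\theta_N\min(p,\,R-cW_N)$.*

*(iii) If $rc>\mu$, then case (b) of Theorem 2 holds, $d_0^E\le r(R-p)/(rc-\mu)$, and*
$$0\le H^E(N)-H_c(N)\le\theta_N\frac{\mu(R-p)}{rc-\mu}.$$

For low risk aversion, the provider thus collects nearly the full fee or nearly the full surplus, whichever is smaller. For high risk aversion, the optimal quotes merge and the advantage over FCFS with a single quote vanishes.

## 7 Computational Example

Let $\lambda=\mu=c=1$, $r=0.5$, $R=3.5$, $p=2$ and $N=2$. This threshold is optimal under FCFS.

Under EDD, a class-0 customer is overtaken by those admitted during her first $g=d_0-d_1$ time units. For $t\le g$, let $s_k(t)$ be the probability that she is still present and $Q(t)=k$. Then
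$$s_1'=-2s_1+s_2,\qquad s_2'=s_1-s_2,\qquad (s_1(0),s_2(0))=(1,0).$$
Put $s=s_1+s_2$. A busy period contains on average one class-1 customer, and on average $\int_0^gs_1=1-s(g)$ of these overtake. Hence $P_0(X>t)=s(t)$ for $t\le g$, and for $y\ge0$,
$$P_0(X>g+y)=e^{-y}\big(s(g)+s_2(g)y\big),\qquad P_1(X>y)=e^{-y}\big(1+s(g)y\big).$$
Solving $M_0(d)=M_1(d)=M$ numerically gives the last row of the table.

| Policy | $d_0$ | $d_1$ | Utility of class 0 | $E_0I$ | $E_1I$ | Profit |
|---|---|---|---|---|---|---|
| FCFS, single quote | 1.92 | 1.92 | 0.47 | 0.146 | 0.574 | 1.093 |
| FCFS, dynamic quotes | $\infty$ | 1.92 | 0.11 | 0 | 0.574 | 1.142 |
| EDD, optimal quotes | 3.01 | 2.39 | 0 | 0.140 | 0.286 | 1.191 |

Dynamic quotes add 4.5% to the profit, and EDD adds a further 4.3%. The provider starts insuring the customer who finds an empty system. This allows it to overtake her, and halves the payments to the other class.

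## 8 Conclusions

With a fixed fee and CARA customers who observe only the queue length, lead-time quotations are an optimal form of compensation, and they also determine an optimal order of service. The provider should serve by due date, while a social optimizer who controls admission should keep FCFS and one quote. The profit gain over FCFS with full compensation is at most a factor $K$, and this bound is sharp.

Our analysis does not cover a compensation rate capped below $c$, non-preemptive service, reneging, or customers who see the due dates of others. For other utility functions the multipliers need not act as time shifts, and the optimal discipline remains open.

## Appendix A

**Proof of Lemma 1.** The left side is strictly convex in $I$, with derivative $1-e^{r(cy-I)}$. Its minimizer on $[0,\infty)$ is $cy^+$, where it equals $\varphi(y)$. ∎

**Proof of Lemma 2.** Consider the first epoch $t$ at which an assignment differs from EDD. Suppose it releases $i$, whereas EDD releases $j$. Then $D_j\le D_i$, and $j$ leaves at some $t'>t$. Exchanging their epochs is feasible and lowers the sum by
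$$\int_t^{t'}\big(\psi'(s-D_j)-\psi'(s-D_i)\big)\,ds\ge0,\tag{3}$$
where $\psi'(-\infty)=0$. Finitely many exchanges produce the EDD assignment. ∎

**Proof of Proposition 1.** If $d_n<\infty$, then (1) and Lemma 1 with $y=X-d_n$ give
$$E_nI\ \ge\ E_n\Big[I+\tfrac1re^{-rcd_n}\big(e^{r(cX-I)}-M\big)\Big]\ \ge\ E_n\varphi(X-d_n)-\tfrac Mre^{-rcd_n}.\tag{4}$$
If $d_n=\infty$, we use $E_nI\ge0$.

The sum $\sum_nw_nE_n\varphi(X-d_n)$ is the expectation of $\sum_i\varphi(T_i-D_i)$ over a busy period, divided by the expected number of its customers. It is finite, because a busy period of a bounded queue has an exponential tail. By Lemma 2 it is minimized by EDD, which proves (i).

For the policy in (ii), all these inequalities are equalities. ∎

**Proof of Theorem 1.** For $T>0$, map $d\in[0,T]^N$ to the projection onto $[0,T]^N$ of the vector $(d_n+M-M_n(d))_n$. The map is continuous by Lemma 4 of Appendix B, so it has a fixed point $d^T$ by Brouwer's theorem.

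If $d_n^T=0$, then $M_n(d^T)=1<M$, which is impossible at a fixed point. Hence $M_n(d^T)\le M$ for all $n$, with equality when $d_n^T<T$.

Let $T\to\infty$ through the integers. Lemma 4 gives a subsequence and a feasible limiting EDD policy. A class with a finite limiting quote eventually has $d_n^T<T$, so it is indifferent in the limit. Proposition 1(ii) completes the proof. ∎

**Proof of Theorem 2.**

*Step 1: ordered quotes.* For $g\in[0,T]^N$ put $d_n=g_n+\dots+g_{N-1}$, and set $M_N\equiv M$. Let $g^T$ be a fixed point of the continuous map that projects $(g_n+M_{n+1}(d)-M_n(d))_n$ onto $[0,T]^N$. Let $d^T$ be the corresponding quotes.

If $g_n^T=0$, the fixed point property gives $M_n\ge M_{n+1}$. For $n=N-1$ this says $1\ge M$, which is false. All quotes are therefore positive, and Lemma 3 excludes $g_n^T=0$ for $n<N-1$. Thus every $g_n^T$ is positive, and
$$M_0\le M_1\le\dots\le M_{N-1}\le M_N=M,$$
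with $M_n=M_{n+1}$ whenever $g_n^T<T$.

*Step 2: an interior fixed point gives (b).* Suppose that, for some $T$, all $g_n^T<T$. Then $d^E=d^T$ is strictly decreasing and solves the equations, so its EDD policy is optimal by Proposition 1. Since $P_n(X<d_n^E)>0$, we have $M<e^{rcd_n^E}$, that is, $d_n^E>(R-p)/c$.

Any optimal policy attains equality in (4), so Lemma 1 gives $I=c(X-d_n^E)^+$ almost surely. Under every discipline,
$$P_n(X>t)\ge e^{-\mu t},\tag{5}$$
because a departure requires a ring of the service clock. Hence the optimal compensation is positive and (a) fails.

Another finite solution $d'$ would also be optimal. Under its policy $(X-d_n')^+=(X-d_n^E)^+$ almost surely, and (5) forces $d'=d^E$.

*Step 3: otherwise (a) holds.* In the remaining case there is an $m\in\{1,\dots,N\}$ with $g^T_{m-1}=T$ for infinitely many integers $T$. Call the classes $n<m$ low and the others high. By Lemma 4 there is a feasible policy in which low classes receive no compensation and high classes have priority over low classes. If $m=N$, this is (a).

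Let $m<N$, and let $\tau_k$ be the first passage time of $Q$ from $k$ to $k-1$. Low customers are admitted only when $Q<m$, so at most $m$ of them are ever present. Consequently, no low customer departs while $Q>m$. A customer of class $m-1$ therefore stays at least $\tau_m$. As she is not compensated, (1) gives $Ee^{rc\tau_m}\le M$.

Now cancel all compensation and serve the high customers by preemptive last-come-first-served, keeping their priority and the ranking of the low customers. The low customers depart at the same epochs as before. A customer of class $n\ge m$ is overtaken by everyone admitted before $Q$ returns to $n$, so she stays exactly $\tau_{n+1}$.

The time $\tau_k$ is a busy period of the M/M/1 queue with capacity $N-k+1$. Coupling with common clocks shows that it decreases stochastically in $k$. Hence $Ee^{rc\tau_{n+1}}\le Ee^{rc\tau_m}\le M$, and the modified policy is feasible. ∎

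**Proof of Proposition 2.** If $N\le\underline n$, FCFS earns $\theta_Np$, which is optimal. If $N>\underline n$, FCFS must pay compensation, so it is suboptimal in case (a).

In case (b), an optimal policy attains equality in (2) for $d=d^E$. It must therefore minimize $\sum_i\varphi(T_i-D_i)$ in almost every busy period. With positive probability all of the following occur:

- the busy period has exactly two customers;
- the second arrives less than $d_0^E-d_1^E$ after the first;
- the first departure precedes the first customer's due date.

On this event $D_2<D_1$. Since $\varphi'$ is strictly increasing on $(-\infty,0]$, the gain (3) from reversing the FCFS order is strictly positive. Thus FCFS is not optimal. ∎

**Proof of Theorem 3.** Let $\gamma_j=p-cE(X_j-\tilde d_j)^+$.

*Step 1: $P_c^*\ge\theta_{j+1}\gamma_j$ for every $j\ge0$.* If $\tilde d_j<\infty$, this single quote induces threshold $j+1$, and each admitted class yields at least $\gamma_j$. If $\tilde d_j=\infty$, then $\underline n\ge j+1$, and offering no compensation earns at least $\theta_{j+1}p$.

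*Step 2: profit per customer.* Take any feasible policy, and let $j=\lfloor\sum_nnw_n\rfloor$. We claim that its profit is at most $\theta\gamma_j$. This is clear if $\tilde d_j=\infty$.

Otherwise apply (2) with all quotes equal to $d=\tilde d_j$. EDD is then FCFS, under which class $n$ has the law of $X_n$ for any admission rule. The sequence $h(n)=E\varphi(X_n-d)$ is nondecreasing and convex, because $\varphi$ has these properties and $X_{n+1}$ adds an independent service time to $X_n$. Therefore $\sum_nw_nh(n)\ge h(j)$, and
$$\sum_nw_nE_nI\ \ge\ h(j)-\tfrac Mre^{-rcd}=cE(X_j-d)^+.$$
The last equality uses $Ee^{rc\min(X_j,d)}=M$. This proves the claim.

*Step 3: $\theta\le K\theta_{j+1}$.* We have
$$\frac{\lambda}{\theta_2}=1+\frac{\rho^2}{1+\rho},\qquad\frac{\mu}{\theta_2}=1+\frac1{\rho+\rho^2}.$$
Hence $\theta\le\min(\lambda,\mu)\le\frac32\theta_2$, which settles the case $j\ge1$.

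Let $j=0$, and let $\pi$ be the stationary distribution of $Q$. Level crossing gives $\theta w_n=\mu\pi_{n+1}\le\lambda\pi_n$. Put $x_n=\pi_{n+1}/(\rho\pi_0)$ and $A=\sum_nx_n$. Then $x_n\le\rho^n$, $w_n=x_n/A$ and $\theta=\lambda A/(1+\rho A)$. It follows that
$$\frac{\theta}{\theta_1}=1+\frac{A-1}{1+\rho A},\tag{6}$$
which increases in $A$. Since $\sum_nnx_n<A$, for every $k\ge2$,
$$(k-1)A\le\sum_n(k-n)x_n\le\sum_{n<k}(k-n)\rho^n.$$
Substituting the bounds for $k=3$ and $k=4$ into (6) gives $\theta/\theta_1\le1+\min(f_3,f_4)$, where
$$f_3=\frac{1+\rho}{2+\rho+\rho^2},\qquad f_4=\frac{1+3\rho+2\rho^2+\rho^3}{3+4\rho+3\rho^2+2\rho^3+\rho^4}.$$

At $\rho_*\in(\frac12,\frac23)$ both bounds on $A$ equal $A_4$, so $f_3=f_4=K-1$ there. The derivative of $f_3$ has the sign of $1-2\rho-\rho^2$, which is negative for $\rho\ge\frac12$. The derivative of $f_4$ has the sign of
$$5+6\rho+2\rho^2-(8\rho^3+10\rho^4+4\rho^5+\rho^6).$$
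This is positive for $\rho\le\frac23$, where the bracket is at most $3616/729<5$. Hence $\min(f_3,f_4)\le K-1$ for all $\rho$.

If the policy has positive profit, then $\gamma_j>0$, and the three steps bound its profit by $\theta\gamma_j\le K\theta_{j+1}\gamma_j\le KP_c^*$. Since $P_c^*\ge0$, we obtain $P^E\le KP_c^*$.

*Step 4: sharpness.* Let $\mu=c=1$ and $\rho<\rho_*$. Then
$$W_4-2=\frac{\rho^2+2\rho^3-1}{A_4}<0,$$
so we may choose $p>0$ and $R$ with $W_4+p<R<2$. By Proposition 3(ii), proved independently below, $H^E(4)\to\theta_4p$ as $r\to0$.

Under FCFS, (1) and Jensen's inequality give $p-E_nI\le R-(n+1)<0$ for $n\ge1$. Only class 0 is profitable, and under any threshold $N\ge1$ it is admitted at rate at most $\theta_1$. Thus $P^*\le\theta_1p$ for all $r$. Finally, (6) with $A=A_4$ shows that $\theta_4/\theta_1\to K$ as $\rho\uparrow\rho_*$. ∎

**Proof of Theorem 4.** Let $d^\circ=(R-p)/c$. The provider's revenue from a customer plus her utility equals
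$$p+\tfrac1r-\Big(I+\tfrac1re^{r(c(X-d^\circ)-I)}\Big).$$
By Lemma 1 this is at most $p+\frac1r-\varphi(X-d^\circ)$, with equality for $I=c(X-d^\circ)^+$. For a common quote EDD is FCFS, so by Lemma 2 FCFS maximizes the sum of these bounds over each busy period. The policy is feasible because the net benefit $R-p-c\min(X,d^\circ)$ is never negative. ∎

**Proof of Proposition 3.**

(i) The quantity $r^{-1}\ln E_ne^{r(cX-I)}$ is nondecreasing in $r$, so the feasible set shrinks as $r$ grows.

(ii) By (1) and Jensen's inequality, $E_nI\ge cE_nX-(R-p)$. Together with $I\ge0$, this gives $H^E(N)\le\theta_N\min(p,R-cW_N)$. In case (a) of Theorem 2, the profit is $\theta_Np$ and the bound is attained.

In case (b), put $Y=c\min(X,d_n^E)$. It is stochastically smaller than $c\tau$, where $\tau$ is the passage time of $Q$ from $N$ to $0$. Since $\tau$ has an exponential tail, there is a constant $C$ such that, for all small $r$,
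$$1+r(R-p)\le M=E_ne^{rY}\le1+rE_nY+Cr^2.$$
As $I=cX-Y$, the profit per customer is at least $R-cW_N-Cr$. The limit follows.

(iii) By (5), $E_ne^{rcX}=\infty$ under every discipline, so (b) holds. Also by (5), $M\ge e^{(rc-\mu)d_n^E}$, which gives $d_n^E\le\bar d:=r(R-p)/(rc-\mu)$. By Lemma 2 with the common quote $\bar d$, the optimal mean compensation is at least $c\sum_nw_nE(X_n-\bar d)^+$. Since $\tilde d_{N-1}>(R-p)/c$, this is at least
$$c\sum_nw_nE(X_n-\tilde d_{N-1})^+-\big(c\bar d-(R-p)\big).$$
The last bracket equals $\mu(R-p)/(rc-\mu)$. The lower bound $H^E(N)\ge H_c(N)$ holds because the single-quote policy is feasible. ∎

## Appendix B

This appendix contains the two properties of EDD queues used above.

### B.1 Limits of EDD policies

**Lemma 4.** *Fix an admission rule.*

*(i) Each $M_n$ is continuous on $[0,\infty)^N$.*

*(ii) Let $d^k$ be finite vectors with $M_n(d^k)\le M$ for all $n$ and $k$. Along a subsequence $d^k\to d\in[0,\infty]^N$, and there is a feasible EDD policy with quotes $d$ such that:*

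- *if $d_n<\infty$, the left side of (1) equals $\lim_kM_n(d^k)$;*
- *if $d^k_n-d^k_m\to\infty$, class $m$ has priority over class $n$.*

**Proof.** Choose a subsequence along which all $d_n^k$, and all differences $d_n^k-d_m^k$, converge in $[-\infty,\infty]$. Call the limiting differences $\delta_{nm}$.

Under $d^k$, a class-$n$ customer arriving at $t$ precedes a class-$m$ customer arriving at $t'$ if $t-t'+d_n^k-d_m^k<0$. Almost surely, no two distinct Poisson epochs satisfy $t-t'+\delta_{nm}=0$. In each busy period the ranking is therefore eventually constant in $k$, and is given by the signs of $t-t'+\delta_{nm}$.

This limiting ranking uses only arrival epochs and classes, so it defines a discipline. It is EDD for $d$ and has the stated priorities. The sojourn times under $d^k$ eventually coincide with those under this discipline.

Fatou's lemma now gives (1). If $d_n<\infty$, the variables $e^{rc\min(X,d_n^k)}$ are uniformly bounded, and the number of customers in a busy period is integrable. Dominated convergence then gives the stated limit. The same argument, applied to a sequence with a finite limit, proves (i). ∎

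### B.2 Proof of Lemma 3

Let $x=d_n=d_{n+1}$. We compare tagged customers of classes $n$ and $n+1$ who arrive at time $0$ in the stationary queue. Primes refer to the second. Both have due date $x$.

Call a customer *junior* if her due date is later than $x$, and let
$$b(t)=\#\{k<N:t+d_k>x\}.$$
Since the quotes are nonincreasing, an arrival at time $t$ who finds $k$ customers is admitted as a junior exactly when $k<b(t)$. The function $b$ is nondecreasing, and $b(t)\le n$ for $t<0$.

By PASTA and reversibility, the past and the future of the queue length are independent copies of the birth-death chain. For class $n$, the time-reversed past $\tilde Q$ starts at $n$ and the future $Q$ starts at $n+1$. We couple each of them with its primed counterpart by common clocks. Then $\tilde Q'-\tilde Q$ and $Q'-Q$ take values in $\{0,1\}$.

*Step 1: the juniors found on arrival.* Let $U$ be their number. We show that $U'\le U$.

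A departure removes a junior only if all customers present are juniors. At each event, the number of juniors therefore becomes the smaller of two quantities: the new queue length, and the previous number of juniors plus one if a junior has just arrived. Iterating from the last time the system was empty gives
$$U=\min_{u\ge0}Z(u),\qquad Z(u)=\tilde Q(u)+\tilde J(u).$$
Here $\tilde J(u)$ counts the junior arrivals in $[-u,0)$. These are the downward jumps of $\tilde Q$ at times $v\le u$ that land below $b(-v)$.

The difference $Z'-Z$ never increases. Indeed, if both chains move down, the primed chain lands no lower, so its jump is counted only if the other is. If only $\tilde Q'$ moves down, $Z'$ does not increase. If only $\tilde Q$ moves up, the difference decreases. If both move up, it is unchanged.

Let $\sigma$ be the first jump time of $\tilde J$. The function $b(-u)$ is nonincreasing in $u>0$ and at most $n$. Hence, for $0<u<\sigma$,
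$$\tilde Q'(u)\ge\tilde Q(u)\ge b(-u).$$
In particular, $\tilde J'$ has no jump before $\sigma$. If $\sigma=\infty$, then $U'=0$, because $\tilde Q'$ eventually visits $0$.

If $\sigma<\infty$, then $\tilde Q$ lands at $b(-\sigma)-1$. So $Z(\sigma)=b(-\sigma)\le Z(u)$ for $u<\sigma$, and $Z$ attains its minimum on $[\sigma,\infty)$. At time $\sigma$, the primed chain either lands at $b(-\sigma)-1$ and is counted, or lands at $b(-\sigma)$ and is not. In both cases $Z'(\sigma)=Z(\sigma)$. Thus $Z'\le Z$ on $[\sigma,\infty)$, and $U'\le U$.

*Step 2: the sojourn times.* Let $J(t)$ count the junior arrivals in $(0,t]$. Since $Q\le Q'$, we have $J'\le J$.

No junior departs before the tagged customer, and she is the last to be served among the non-juniors. Her sojourn time $X$ is therefore the first zero of
$$Y(t)=Q(t)-U-J(t).$$
We have $Y'\ge Y$ at all times and $Y'(0)\ge Y(0)+1$. Hence $X'\ge X$.

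With positive probability, the first $Y(0)$ rings after time $0$ all belong to the service clock and occur before $x$. On this event $X<\min(X',x)$. Therefore
$$M_n(d)=Ee^{rc\min(X,x)}<Ee^{rc\min(X',x)}=M_{n+1}(d).\qquad∎$$
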